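# Inverse Median Problems with Variable Edge Lengths beyond Trees: Strong NP-Hardness and a Dichotomy for One Facility

Claude

*Autonomous unpublished manuscript*

**Abstract** In the inverse $p$-median problem with variable edge lengths, $p$ given vertices must be made a $p$-median by a cheapest bounded change of the lengths. For fixed $p$ the problem is known to be polynomial on trees and weakly NP-hard on series-parallel graphs. We prove that on series-parallel graphs even the existence of a feasible solution is strongly NP-complete, for every fixed $p$. Under the Strong Exponential Time Hypothesis, it cannot be decided in $O(n^{\mu-1-\varepsilon})$ time for any fixed cyclomatic number $\mu\ge3$. The optimization problem is strongly NP-hard on the graphs $K_{2,k}$, on fans and on necklaces of triangles, and for $p\ge2$ on cacti. For $p=1$ this leads to a classification of all minor-closed graph classes: the problem is polynomial if the blocks have bounded cyclomatic number, and strongly NP-hard otherwise.

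**Keywords** Location problem · inverse optimization · $p$-median · strong NP-hardness · graph minors

## 1 Introduction

An inverse optimization problem comes with a solution and asks for the cheapest change of the data that makes this solution optimal. In network location the solution is a set of facilities, and the data are vertex weights and edge lengths.

Consider first variable weights. Burkard, Pleschiutschnig and Zhang [2] showed that the discrete inverse $p$-median problem is then polynomial for every fixed $p$.

Variable lengths are harder to handle, because they determine which paths are shortest. Gassner [9] proved that the inverse 1-maxian problem is strongly NP-hard in general, weakly NP-hard on series-parallel graphs and polynomial on trees. Baroughi Bonab, Burkard and Gassner [1] obtained the same two hardness results for the inverse $p$-median problem. They solved the case $p=2$ on trees by enumerating split-edges and solving linear programs, noted that this extends to larger $p$, and gave a linear time algorithm for $p=2$ on stars. Later work includes algorithms on trees by Sepasian and Rahbarnia [14] for the 1-median and by Nguyen and Vui [12] for the $p$-maxian. Nguyen and Chassein [11] proved that the related inverse eccentric vertex problem is NP-complete on cacti.

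To our knowledge, the bound of [1] is still the best one for the inverse $p$-median problem on series-parallel graphs. It comes from a knapsack problem, so it leaves room for pseudo-polynomial and approximation algorithms. It also says nothing about outerplanar graphs or cacti. In this article we show how far the results on trees and stars can be extended. Throughout, $p$ is fixed and the data are integers.

- On series-parallel graphs, feasibility is strongly NP-complete. Unless P = NP, there is neither a pseudo-polynomial algorithm nor a polynomial approximation algorithm of any ratio.
- Enumerating split-edges takes $n^{\mu}$ times a polynomial on graphs with $n$ vertices and cyclomatic number $\mu$. Under the Strong Exponential Time Hypothesis (SETH), this exponent is optimal up to an additive constant depending on $p$.
- Giving a star a second centre, which yields $K_{2,k}$, makes the problem strongly NP-hard even for unit costs.
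- For $p=1$ the problem is polynomial on a minor-closed class if its blocks have bounded cyclomatic number. On every other minor-closed class it is strongly NP-hard.
- For $p\ge2$ the problem is strongly NP-hard already on cacti.

Section 2 states the problem and collects some tools. Section 3 contains the reductions. Section 4 treats the polynomial cases, and Section 5 derives the classification.

## 2 The inverse $p$-median problem with variable edge lengths

Let $G=(V,E)$ be a simple connected graph with $n$ vertices, $m$ edges and positive vertex weights $w(v)$. Its *cyclomatic number* is $\mu=m-n+1$. Each edge has an initial length $\ell_e>0$, bounds $u_e^+\ge0$ and $0\le u_e^-\le\ell_e$, and cost coefficients $c_e^+,c_e^-\ge0$. A vector $\tilde\ell$ is *admissible* if $\ell_e-u_e^-\le\tilde\ell_e\le\ell_e+u_e^+$ for all $e$. Its cost is
$$\sum_{e\in E}\big(c_e^+\max\{\tilde\ell_e-\ell_e,0\}+c_e^-\max\{\ell_e-\tilde\ell_e,0\}\big).$$

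We write $d$ for the distance with respect to $\tilde\ell$ and put $f(S)=\sum_{v}w(v)\,d(v,S)$. A set of $p$ vertices is a *$p$-median* if it minimizes $f$ among such sets. By Hakimi [10], points inside edges need not be considered. An admissible vector is *feasible* if a prescribed set of $p$ vertices, the *target*, is a $p$-median. The inverse $p$-median problem asks for a feasible vector of minimum cost.

Strong NP-hardness means that deciding whether a budget can be met is NP-hard for integer data of polynomial magnitude. In our reductions all admissible lengths are positive, and an edge is fixed unless we give it a range.

A *fan* $F_k$ consists of a path on $k$ vertices, the rim, and a hub adjacent to all of them. Take a path or a cycle, choose some of its edges, and add for each chosen edge a new vertex adjacent to its two ends. We call the result a *triangle chain* or a *necklace*, respectively. The necklace in which all edges of a $k$-cycle are chosen is denoted by $N_k$. These graphs are outerplanar and series-parallel, and triangle chains are cacti.

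We use three simple devices.

**Heavy vertices.** Suppose that every vertex of a set $Y$ receives an additional weight $\Omega$. We always take $\Omega$ larger than the remaining total weight times $\sum_e(\ell_e+u_e^+)$. Then $\sum_{y\in Y}d(y,S')\ge\sum_{y\in Y}d(y,S)+1$ implies $f(S')>f(S)$.

**Affine costs.** Let the ranges of the lengths be given, and let $\Psi$ be an affine function of the lengths. Start each edge at an end of its range where $\Psi$ is smallest, and use the absolute value of its coefficient as cost coefficient. The cost then equals $\Psi$ plus a constant. Hence a budget can express the condition $\Psi\le0$.

**More facilities** [1, Section 3.2]. Add new vertices of weight 1 to the graph and to the target. Attach them by any new edges of a fixed length larger than the old total weight times $\sum_e(\ell_e+u_e^+)$. Every median contains all new vertices, and these serve no old vertex. The new instance is therefore equivalent to the old one.

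We reduce from Set Cover and from Exact Cover by 3-Sets (X3C), which are NP-complete [8]. In X3C we are given triples $A_1,\dots,A_b\subseteq\{1,\dots,3q\}$ with $b\ge q$, and ask whether some of them partition the ground set. We also need a result of Wojtczak [15], whose argument we recall.

**Lemma 1** ([15]) *Given positive fractions $r_1,\dots,r_k$ and a positive integer $\tau$, with numerators, denominators and $\tau$ written in unary, it is NP-hard to decide whether some of the $r_i$ sum to $\tau$.*

*Proof* Given an X3C instance, take the first $3q$ primes $\pi_1,\dots,\pi_{3q}$ above $\max\{b,3\}$, indexed cyclically. Put $r_j=1+\sum_{e\in A_j}(1/\pi_e-1/\pi_{e+1})$ and $\tau=q$. If a subfamily $J$ covers each $e$ exactly $m_e$ times, its sum is $|J|+\sum_e(m_e-m_{e-1})/\pi_e$. This is an integer only if all $m_e$ are equal, and then it is $|J|=qm_1$. So the sum is $q$ exactly for exact covers. ∎

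## 3 Computational complexity on series-parallel graphs

Auxiliary symbols are local to each subsection.

### 3.1 Strong NP-completeness of feasibility

Consider a Set Cover instance with sets $A_1,\dots,A_b\subseteq\{1,\dots,a\}$, of which at most $k$ may be used. We build a graph from $k+2$ parallel paths. One path carries the target and its competitors. On each other path a single variable edge shifts a pattern of weights relative to these competitors.

Define two continuous functions $\chi$ and $\beta$ on $\mathbb R$, linear between consecutive integers, by
$$\chi(4be-2j+1)=1\quad(e\in A_j),\qquad \beta(4be)=1\quad(1\le e\le a),$$
and by the value 0 at all other integers. For $0\le s\le 2b$ we have
$$\chi(4be-s)>0\iff |s-(2j-1)|<1\text{ for some $j$ with }e\in A_j. \tag{1}$$
Put $\chi_0=0$ and $\chi_1=\dots=\chi_k=\chi$. For any of these functions $g$, including $\beta$, let $\Delta g(c)=g(c-1)-2g(c)+g(c+1)$. Then
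$$\sum_{c\in\mathbb Z}\Delta g(c)\,|z-c|=2g(z), \tag{2}$$
since both sides have the same jumps in slope and vanish far to the left.

Let $R=4ab+2$, $L=2kb$, $J=R+L$ and $H=2L+1$. The graph consists of the following paths.

- The main path has vertices $q_{-R},\dots,q_R$ and unit lengths. Vertex $q_\theta$ has weight $3(k+1)-\Delta\beta(\theta)$. The ends $x=q_{-R}$ and $y=q_R$ receive the additional weight $\Omega$. The target is $q_0$.
- For $i=0,\dots,k$ there is a path $y,u_{i,-J},\dots,u_{i,J},x$. Vertex $u_{i,c}$ has weight $3-\Delta\chi_i(c)\ge1$. The first edge has length $H$, the last has length $H-2s_i$, and the others have length 1.

The ranges are $-L\le s_0\le0$ and $0\le s_i\le2b$ for $i\ge1$. Initially all $s_i$ are 0.

The main path is always a shortest $x$–$y$ path. Every vertex $u$ outside it has $d(u,x)+d(u,y)\ge2R+1$, so it is worse than the target. Comparing the routes through $x$ and through $y$ gives
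$$d(u_{i,c},q_\theta)=H+J+R-s_i-|\theta-s_i-c|.$$

Let $Q$ be the piecewise linear interpolation of $z^2$ at the integers. For $|z|\le J$ we have $\sum_{c=-J}^J|z-c|=Q(z)+J(J+1)$, and likewise with $R$ in place of $J$. For integer $\theta$ we have $Q(\theta-s)=\theta^2-2\theta s+Q(s)$.

Now apply (2) and ignore terms independent of $\theta$. The main path contributes $3(k+1)\theta^2-2\beta(\theta)$ to $f(q_\theta)$. The inner vertices of path $i$ contribute $-3\theta^2+6\theta s_i+2\chi_i(\theta-s_i)$. The quadratic terms cancel, and
$$f(q_\theta)-f(q_0)=6\theta\sum_{i=0}^ks_i+2\sum_{i=1}^k\chi(\theta-s_i)-2\beta(\theta). \tag{3}$$

**Lemma 2** *A feasible vector exists if and only if there is a cover by at most $k$ sets.*

*Proof* Suppose that (3) is nonnegative for all $\theta$. Both $\chi$ and $\beta$ vanish on $(-\infty,1]$, so $\theta=\pm1$ gives $\sum_i s_i=0$. Then $\theta=4be$ shows that for every element $e$ some $i\ge1$ has $\chi(4be-s_i)>0$. For each $i$ at most one $j$ satisfies $|s_i-(2j-1)|<1$. By (1) these indices form a cover.

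Conversely, let $A_{j_1},\dots,A_{j_k}$ be a cover, with repetitions allowed. Put $s_i=2j_i-1$ and $s_0=-(s_1+\dots+s_k)$. Then (3) is nonnegative for all $\theta$. ∎

The graph has $n=O(k(a+k)b)$ vertices and cyclomatic number $k+1$, and all numbers are polynomial in $n$. For $p>1$ we attach a path of $p-1$ new facilities to $y$. This keeps the graph series-parallel and does not change $\mu$. Since Set Cover is W[2]-hard with parameter $k$ [7], feasibility is W[2]-hard with parameter $\mu$.

For a lower bound on the exponent we use a reduction of Pătraşcu and Williams [13]. SETH implies that satisfiability of CNF formulas with $N$ variables cannot be decided in time $2^{(1-\delta)N}$ times a polynomial, for any $\delta>0$. Fix $k\ge2$ and split the variables into $k$ nearly equal groups. For every assignment to a group, form the set consisting of the clauses it satisfies and a marker for the group. The formula is satisfiable exactly if $k$ sets cover all clauses and markers. Here $b\le k2^{\lceil N/k\rceil}$. An $O(n^{k-\varepsilon})$ feasibility test with $0<\varepsilon\le1$ would therefore give $\delta=\varepsilon/k$.

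Membership in NP is shown in Section 4. We have obtained the following theorem.

**Theorem 1** *For every fixed $p\ge1$, deciding whether an inverse $p$-median problem on a series-parallel graph has a feasible solution is strongly NP-complete, and W[2]-hard with parameter $\mu$. Under SETH, it cannot be done in $O(n^{\mu-1-\varepsilon})$ time for any fixed $\mu\ge3$ and $\varepsilon>0$, even if all numbers are polynomial in $n$.*

### 3.2 Strong NP-hardness on $K_{2,k}$

We first turn an X3C instance into a placement problem on the line. Let $K=\max\{3q+1,b\}$, $P=3K(K+1)$ and $T=P+K$. Each triple $A_j$ yields four items:

- for each $e\in A_j$, an item of weight 1 with interval $[-(P+j),\,P+e]$;
- one item of weight 3 with interval $[-(P+j),\,P+3q+1]$.

Write $w_i$ and $[-\alpha_i,\beta_i]$ for the weight and interval of item $i$. The total weight is $\omega=6b$. Define demands, also of total $\omega$, by
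$$\nu(-(P+j))=3\ \ (1\le j\le b),\qquad \nu(P+e)=1\ \ (1\le e\le 3q),\qquad \nu(P+3q+1)=3(b-q).$$

A *placement* chooses $z_i\in[-\alpha_i,\beta_i]$ for every item. It is *exact* if every $z_i$ is an endpoint and every point $z$ receives weight $\nu(z)$. The demand at $-(P+j)$ must be met either by the heavy item of $A_j$ or by its three light items. Hence exact placements correspond to exact covers, formed by the triples whose light items go to the right.

Let $\Theta=\{0\}\cup\{\pm(P+j):0\le j\le K\}$ and $\kappa_\theta(z)=\frac12(|z|+|\theta|-|z-\theta|)$. Thus $\kappa_\theta(z)=\min\{|z|,|\theta|\}$ if $z\theta>0$, and $\kappa_\theta(z)=0$ otherwise. Consider the system
$$\sum_iw_i\kappa_\theta(z_i)\ \ge\ \gamma_\theta:=\sum_z\nu(z)\kappa_\theta(z)\qquad(\theta\in\Theta). \tag{4}$$

The even function $\psi=2\sum_{\theta\in\Theta}\kappa_\theta$ has slopes between 2 and $2(K+1)$ on $[0,T]$. Define initial positions by
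$$2z_i^0=\beta_i-\alpha_i-w_i\big(\psi(\beta_i)-\psi(\alpha_i)\big).$$
Since $|\beta_i-\alpha_i|\le K$, we have $|z_i^0|\le P$, so $z^0$ is a placement. Put
$$\varphi_i(z)=w_i\psi(z)-|z-z_i^0|,\qquad B=2\sum_\theta\gamma_\theta-\sum_i\varphi_i(\beta_i).$$

**Lemma 3** *A placement satisfies (4) and $\sum_i|z_i-z_i^0|\le B$ if and only if it is exact.*

*Proof* The function $\varphi_i$ decreases strictly on $[-\alpha_i,0]$ and increases strictly on $[0,\beta_i]$. By the choice of $z_i^0$ it has the same value at both endpoints. Now
$$\sum_i|z_i-z_i^0|-B=2\sum_\theta\Big(\sum_iw_i\kappa_\theta(z_i)-\gamma_\theta\Big)+\sum_i\big(\varphi_i(\beta_i)-\varphi_i(z_i)\big).$$
So the two conditions hold exactly if all $z_i$ are endpoints and all inequalities (4) are tight.

Exact placements have these properties. Conversely, for integer $z$ and $1\le j\le K$, the difference $\kappa_{P+j}(z)-\kappa_{P+j-1}(z)$ is the indicator of $z\ge P+j$. Tightness thus forces every ray $[P+j,\infty)$ to receive its total demand. The same holds on the negative side, so the placement is exact. ∎

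It remains to realize (4) as a median condition. Put
$$r=|\Theta|,\quad M=2\omega,\quad H=3T,\quad D=4rH,\quad N=(2r-1)M+\omega,$$
$$h_\theta=\big(\omega H+M\theta+\omega|\theta|-2\gamma_\theta\big)/N.$$
We have $h_\theta\ge0$ because $\gamma_\theta\le\omega|\theta|$. The two centres $x$ and $y$ have weights $M$ and $rM$. The other vertices are as follows.

| vertex | weight | edge to $x$ | edge to $y$ |
|---|---|---|---|
| $q_\theta$, $\theta\in\Theta$ | $M$ | $\lambda_\theta=H+\theta+h_\theta$ | $\lambda'_\theta=D-H-\theta+h_\theta$ |
| $u_i$, $i$ an item | $w_i$ | $D-2z_i$ | $2H$ |

The variable $z_i$ ranges over $[-\alpha_i,\beta_i]$ and starts at $z_i^0$. All cost coefficients are 1, the budget is $2B$, and the target is $q_0$.

In each row the two lengths have sum at least $D$ and differ by at most $D$. Hence $d(x,y)\ge D$ and every edge is a shortest path. Moreover $\lambda_\theta\le\lambda'_\theta$. It follows that
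$$d(q_\theta,q_{\theta'})=\lambda_\theta+\lambda_{\theta'}\quad(\theta\ne\theta'),\qquad d(q_\theta,u_i)=h_\theta+D+H-z_i-|z_i-\theta|.$$
Let $\Lambda=\sum_\theta\lambda_\theta$ and $\Gamma=M\Lambda+(rM+\omega)D$. Then
$$\begin{aligned}
f(q_\theta)&=M\Lambda+(r-1)M\lambda_\theta+rM\lambda'_\theta+\sum_iw_i\,d(q_\theta,u_i)\\
&=\Gamma+Nh_\theta-\omega H-M\theta-\sum_iw_i\big(z_i+|z_i-\theta|\big)\\
&=\Gamma-\sum_iw_i\big(z_i+|z_i|\big)+2\Big(\sum_iw_i\kappa_\theta(z_i)-\gamma_\theta\Big).
\end{aligned}$$
So the conditions $f(q_\theta)\ge f(q_0)$ are precisely (4).

No other vertex beats the target. Indeed, $f(x)\ge\Gamma-2\sum_iw_iz_i\ge f(q_0)$. If $v=y$ or $v=u_i$, then $d(v,q_\theta)\ge\lambda'_\theta$ for all $\theta$, and the two centres contribute at least $MD$ to $f(v)$. As $\Theta$ is symmetric,
$$f(v)\ge MD+M\Lambda+rM(D-2H)=\Gamma\ge f(q_0).$$

By Lemma 3, the budget can be met exactly if an exact cover exists. Multiplying lengths, bounds and budget by $N$ gives integers of polynomial magnitude. Further facilities are attached to both centres.

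**Theorem 2** *For every fixed $p\ge1$, the inverse $p$-median problem is strongly NP-hard on the graphs $K_{2,k}$, even if all cost coefficients equal 1.*

### 3.3 Strong NP-hardness on fans

Take an instance of Lemma 1, and let $d_i$ be the denominator of $r_i$. The common denominator may be exponentially large, so the fractions cannot be used as data. We obtain them instead as solutions of tight median constraints.

Let $\sigma_0=0$, and let $\sigma_i$ be the least multiple of $2d_i$ that is at least $\sigma_{i-1}+6$. Define the integers
$$g_i=r_i\sigma_i/2,\qquad K_i=(\sigma_i+2)g_i,\qquad Z_i=3\sigma_i+6+K_i,\qquad Z=\sum_{i=1}^kZ_i.$$
The hub $t$ is the target and has weight $2Z-1$. The rim is $b_0,u_1,v_1,b_1,\dots,u_k,v_k,b_k$, with $w(u_i)=w(v_i)=1$ and
$$w(b_0)=Z+\frac{\sigma_1}2,\qquad w(b_i)=\frac{\sigma_{i+1}-\sigma_i}2-2\ \ (0<i<k),\qquad w(b_k)=Z-\frac{\sigma_k}2-2.$$
The rim has total weight $2Z$. For the edges $b_{i-1}u_i$, $u_iv_i$ and $v_ib_i$, the rim weight on the left exceeds that on the right by $\sigma_i$, $\sigma_i+2$ and $\sigma_i+4$, respectively.

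These three edges get lengths $1+y_i$, $1+y_i'$ and $1$, where $0\le y_i,y_i'\le K_i$. The length $\Lambda$ of the rim is then at most $2Z$. Put
$$\rho_i=\frac{Z_{i+1}+\dots+Z_k}{2Z-1}\in[0,1],\qquad C=\sum_{i=0}^kw(b_i)\rho_i+\sum_{i=1}^k(2\rho_{i-1}+1)\le2Z+k,$$
$$\Lambda^*=3k+\sum_ig_i+\tau,\qquad s=\frac Z2+Z\Lambda^*-C\ge Z,\qquad \Phi=2Zs+C.$$
The spokes $tb_i$, $tv_i$ and $tu_i$ get lengths $s+\rho_i$, $s+\rho_{i-1}$ and $s+2Z$.

Since $\Lambda\le2s$, distances between rim vertices are attained on the rim. The spokes to $b_i$ and $v_i$ are shortest paths, and $d(t,u_i)=s+\rho_{i-1}+1+\min\{y_i,y_i'\}$. Consequently
$$f(t)=\Phi+\sum_i\min\{y_i,y_i'\}, \tag{5}$$
$$f(b_i)-f(b_{i-1})=\sigma_iy_i+(\sigma_i+2)y_i'-K_i, \tag{6}$$
$$f(b_0)+f(b_k)=(2Z-1)(2s+\rho_0)+2Z\Lambda=2\Phi+2Z(\Lambda-\Lambda^*). \tag{7}$$

Moving from $b_{i-1}$ to $u_i$ or $v_i$ increases the weighted distance to the rim and does not decrease the distance to $t$. So a vector is feasible exactly if $f(b_j)\ge f(t)$ for all $j$. The function $\Psi=\sum_{j=0}^k(f(b_j)-\Phi)$ is affine in the lengths, and its linear part has integer coefficients. We let the budget express $\Psi\le0$.

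**Lemma 4** *A feasible vector within the budget exists if and only if some of the $r_i$ sum to $\tau$.*

*Proof* By (5), a vector is feasible with $\Psi\le0$ exactly if $f(b_j)=\Phi$ for all $j$ and $\min\{y_i,y_i'\}=0$ for all $i$. Note that $K_i/\sigma_i=g_i+r_i$. By (6) and (7), the conditions say that $\Lambda=\Lambda^*$ and
$$(y_i,y_i')\in\{(0,g_i),\,(g_i+r_i,0)\}\quad\text{for all }i.$$
As $\Lambda=3k+\sum_i(y_i+y_i')$, the equation $\Lambda=\Lambda^*$ means that the $r_i$ with the second alternative sum to $\tau$. ∎

Multiplying lengths, bounds and budget by $2(2Z-1)$ gives integers of polynomial magnitude. Further facilities are added by prolonging the rim.

**Theorem 3** *For every fixed $p\ge1$, the inverse $p$-median problem is strongly NP-hard on fans.*

### 3.4 Strong NP-hardness on necklaces and triangle chains

One construction handles necklaces with $p=1$ and triangle chains with $p=2$. Take an instance of Lemma 1 and insert zeros so that $k$ is odd and $r_i=0$ for all even $i$. Choose denominators $d_i\ge2$, and put
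$$g_i=4d_ir_i,\qquad U=\sum_ig_i,\qquad \eta=kU+\tau.$$

Start with the path $a_1,b_1,c_1,\dots,a_k,b_k,c_k,v_0,\dots,v_k$, and add a vertex $u_i$ adjacent to $a_i$ and $b_i$ for each $i$. We call $\{a_i,b_i,u_i,c_i\}$ *cell $i$*. The lengths are as follows.

| $a_ib_i$ | $b_ic_i$ | $c_ia_{i+1}$ | $a_iu_i$ | $u_ib_i$ | $c_kv_0$ | $v_{j-1}v_j$ |
|---|---|---|---|---|---|---|
| $2\eta$ | $3\eta+x_i-x_{i-1}$ | $5\eta$ | $3\eta+g_i-y_i$ | $\eta$ | $L=30\eta k$ | $10p\eta$ |

Here $x_0=0$, and the ranges are $|x_i-x_{i-1}|\le U$ and $0\le y_i\le2g_i$. One more edge has length $L'=L-\eta+10(p-1)\eta k+\tau$. For $p=1$ it joins $v_k$ to $a_1$. For $p=2$ it joins a new vertex $o$ to $a_1$.

With $d_0=d_{k+1}=0$, the weights are
$$w(a_i)=d_i,\quad w(b_i)=d_i-1,\quad w(u_i)=1,\quad w(c_i)=2d_i,\quad w(v_j)=\tfrac2p(d_j+d_{j+1}).$$
For $p=2$ we add $2\sum_id_i$ to the weight of $v_k$. Finally, $v_0$ and $v_k$ receive the additional weight $\Omega$, and $w(o)=\Omega$.

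Let $S_j=\{v_j\}$ for $p=1$ and $S_j=\{o,v_j\}$ for $p=2$. The target is $S_k$. The distances from the heavy vertices to any $S_j$ sum to $10p\eta k$. Every other set of $p$ vertices is at distance at least $\min\{L,L'\}\ge29\eta k$ from some heavy vertex. Hence a vector is feasible exactly if $f(S_j)\ge f(S_k)$ for all $j$.

Put $\xi_i=\max\{y_i-g_i,0\}$, so that $d(a_i,u_i)=3\eta-\xi_i$. Assign to the vertices of cell $i$ the coordinates
$$X(a_i)=(10i-8)\eta+x_{i-1},\qquad X(b_i)=(10i-6)\eta+x_{i-1},$$
$$X(c_i)=(10i-3)\eta+x_i,\qquad X(u_i)=X(b_i)-\xi_i/2.$$
A cell vertex $z$ is reached from $S_j$ either from the left, entering the cells at $a_1$, or from the right, entering at $c_k$. The length of the left route minus that of the right route is
$$2X(z)-20\eta j-\delta,\qquad\text{where }\delta=x_k-\tau. \tag{8}$$
All of $|x_i|$, $|\delta|$ and $\xi_i$ are at most $\eta$. So the cells $i\le j$ are served from the left and the cells $i>j$ from the right.

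We now pass from $S_{j-1}$ to $S_j$. Left routes change by $-10(2-p)\eta$ and right routes by $10p\eta$. Cell $j$ changes sides, and by (8) its contribution changes by
$$40(p-1)\eta d_j+4d_j(x_{j-1}+x_j-\delta)-\xi_j.$$
Summed over all cells, the multiples of $\eta$ amount to
$$40\eta\Big((p-1)\sum_id_i+\sum_{i>j}d_i-\sum_{i<j}d_i\Big).$$
The contribution of $v_0,\dots,v_k$ changes by $10p\eta\big(\sum_{i<j}w(v_i)-\sum_{i\ge j}w(v_i)\big)$, which is the negative of this amount. Therefore
$$f(S_j)-f(S_{j-1})=4d_j(x_{j-1}+x_j-\delta)-\xi_j. \tag{9}$$

Consider
$$\Psi=2\sum_{j=0}^{k-1}\big(f(S_j)-f(S_k)\big)+\sum_{i=1}^k i\,(y_i-2\xi_i).$$
By (9) the terms $\xi_i$ cancel, so $\Psi$ is affine in the lengths with integer coefficients. We let the budget express $\Psi\le0$.

**Lemma 5** *A feasible vector within the budget exists if and only if some of the $r_i$ sum to $\tau$.*

*Proof* We have $y_i\ge2\xi_i$, with equality exactly for $y_i\in\{0,2g_i\}$. So a vector is feasible with $\Psi\le0$ exactly if all $f(S_j)$ are equal and $y_i=2g_i\chi_i$ for some $\chi_i\in\{0,1\}$. By (9), equality of the values then means
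$$x_{i-1}+x_i-\delta=\chi_ir_i\qquad(i=1,\dots,k). \tag{10}$$
Add these equations with alternating signs. Since $k$ is odd and $r_i=0$ for even $i$, we get $\tau=x_k-\delta=\sum_i\chi_ir_i$.

Conversely, let $\sum_i\chi_ir_i=\tau$. Put $y_i=2g_i\chi_i$ and $x_i=\chi_ir_i-x_{i-1}$. Then $x_k=\tau$, so $\delta=0$ and (10) holds. The vector is admissible because $|x_i-x_{i-1}|\le2\sum_jr_j\le U$. ∎

All data are integers of polynomial magnitude. Further facilities are added as tips of new triangles. Appending pairs of zeros to the list provides enough edges for this.

**Theorem 4** *The inverse $p$-median problem is strongly NP-hard on necklaces for every fixed $p\ge1$, and on triangle chains for every fixed $p\ge2$.*

## 4 The inverse median problem on graphs with few cycles

We first carry the split-edge method of [1] over to arbitrary graphs. Consider the spanning forests with $p$ components, each containing one target vertex. Each arises by deleting $\mu+p-1$ edges. For such a forest $F$, let $f_F$ be the total weighted distance to the target within $F$. This is a linear function of $\tilde\ell$, and the objective value of the target is $\min_Ff_F$. Thus an admissible vector is feasible exactly if some $F$ satisfies $f_F\le f(S)$ for all sets $S$ of $p$ vertices.

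The function $d(\cdot,S)$ is the pointwise largest function $\pi^S$ with
$$\pi^S(v)=0\quad(v\in S),\qquad|\pi^S(u)-\pi^S(v)|\le\tilde\ell_{uv}\quad(uv\in E).$$
Hence $f_F\le f(S)$ holds exactly if some such $\pi^S$ satisfies $f_F\le\sum_vw(v)\pi^S(v)$. For a given $F$ and fixed $p$, minimizing the cost is therefore a linear program of polynomial size. The forest also serves as a certificate for membership in NP.

**Theorem 5** *For fixed $p$, the inverse $p$-median problem can be solved by at most $\binom{m}{\mu+p-1}$ linear programs of polynomial size.*

For fixed $\mu$ the running time is $O(n^\mu)$ times a polynomial whose degree depends only on $p$. By Theorem 1, under SETH the exponent cannot be lowered by more than a constant depending on $p$.

For one facility the blocks can be treated separately. The underlying decomposition of the 1-median problem is classical; see Chen et al. [3]. For a block $B$ and a vertex $v$, let the *projection* $v_B$ be the vertex of $B$ in the component of $G-E(B)$ that contains $v$. For $z\in B$ put $f_B(z)=\sum_vw(v)d(v_B,z)$. This is a 1-median objective on $B$ and depends only on the lengths in $B$. Moreover,
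$$f(v)=\sum_Bf_B(v_B). \tag{11}$$

**Lemma 6** *A vertex $t$ is a 1-median if and only if $t_B$ minimizes $f_B$ for every block $B$.*

*Proof* Sufficiency follows from (11). For necessity, note that a vertex of a block onto which at least half of the total weight is projected minimizes the objective of that block, by the triangle inequality.

Suppose that $f_B(z)<f_B(t_B)$ for some $z\in B$. Then $X=\{v:v_B=t_B\}$ carries less than half of the weight. Let $B'\ne B$ be a block with $z_{B'}\ne t_{B'}$. It contains an edge of a path from $t$ to $z$, and hence lies in $X$. Every vertex outside $X$ reaches $z$ without using an edge of $B'$, so it is projected onto $z_{B'}$. Thus $z_{B'}$ minimizes $f_{B'}$. Now (11) gives $f(z)<f(t)$. ∎

Costs and bounds also separate over the blocks, so Theorem 5 can be applied to each block.

**Theorem 6** *The inverse 1-median problem is solvable in polynomial time on every class of graphs whose blocks have bounded cyclomatic number, in particular on cacti.*

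## 5 The inverse median problem on minor-closed classes

We show that the three families of Theorems 2–4 account for all remaining minor-closed classes. Much finer structure theorems are known for graphs without a large $K_{2,k}$ minor [5] or a large fan minor [4]. We need only the following standard fact [6, (1.2)]: for every $r$, each sufficiently large 2-connected graph contains a cycle of length at least $r$ or a subdivision of $K_{2,r}$.

**Lemma 7** *For every $k\ge3$, the 2-connected graphs with none of $K_{2,k}$, $F_k$ and $N_k$ as a minor have bounded cyclomatic number.*

*Proof* Let $H$ be such a graph. Suppose that a vertex $v$ has at least $k^2$ neighbours, and take a minimal subtree of $H-v$ containing them. Its leaves are neighbours of $v$. If there are at least $k$ leaves, contracting the inner vertices gives a $K_{2,k}$ minor. Otherwise the tree is a union of fewer than $k$ paths. One of them contains $k$ neighbours of $v$, which gives an $F_k$ minor. So all degrees are below $k^2$.

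Suppose now that $\mu$ is sufficiently large. Since $2(\mu-1)=\sum_v(\deg v-2)$, many vertices have degree at least 3. Suppressing the other vertices and deleting parallel edges yields a large 2-connected minor. By the fact above, $H$ has a cycle $C$ through at least $k^6$ vertices of degree at least 3.

A *bridge* of $C$ is a chord, or a component of $H-V(C)$ together with its edges to $C$. Every bridge has at least two attachments on $C$. It has fewer than $k$, since otherwise it yields an $F_k$ minor. Hence there are at least $k^5$ bridges. Each shares an attachment with fewer than $k^3$ bridges, itself included. We can thus choose $k^2$ bridges with pairwise disjoint attachments, and in each a path meeting $C$ exactly in its two ends.

Delete one edge of $C$. On the remaining path, the ends of each chosen path span an interval. Among $k^2$ intervals, either $k$ are pairwise disjoint or $k$ have a common point.

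In the first case, each of the $k$ intervals forms a cycle with its path. Contract this cycle to a triangle, keeping the two ends distinct, and contract the parts of $C$ between the intervals. This gives $N_k$.

In the second case, the $k$ intervals share an edge, because their ends are distinct. Contract the part of the remaining path on one side of this edge to a hub. This gives an $F_k$ minor. Both cases are contradictions. ∎

Let a minor-closed class have blocks of unbounded cyclomatic number. By Lemma 7 it contains infinitely many members of one of the sequences $K_{2,k}$, $F_k$, $N_k$. It then contains all graphs $K_{2,k}$, all fans or all necklaces. Theorems 2, 3, 4 and 6 now give the classification.

**Theorem 7** *Let $\mathcal G$ be a minor-closed class of graphs. If the blocks of the graphs in $\mathcal G$ have bounded cyclomatic number, the inverse 1-median problem with variable edge lengths is solvable in polynomial time on $\mathcal G$. Otherwise the inverse $p$-median problem is strongly NP-hard on $\mathcal G$ for every fixed $p\ge1$.*

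Many familiar classes, such as cacti, outerplanar graphs and planar graphs, are also closed under gluing two graphs at a vertex. A minor-closed class with this property either consists of forests or contains all triangle chains. Theorems 4 and 5 therefore give the following.

**Theorem 8** *Let $p\ge2$ be fixed, and let $\mathcal G$ be closed under minors and under gluing at a vertex. The inverse $p$-median problem with variable edge lengths is solvable in polynomial time on $\mathcal G$ if $\mathcal G$ contains only forests. Otherwise it is strongly NP-hard.*

## 6 Conclusions

Unless P = NP, the weak NP-hardness on series-parallel graphs proved in [1] cannot be complemented by a pseudo-polynomial algorithm. For one facility, no minor-closed class is only weakly NP-hard. For two or more facilities, the algorithm for trees does not extend even to chains of triangles.

Two questions remain. For $p\ge2$ we have not classified all minor-closed classes; trees with pendant triangles are a natural next case. Also, our reductions for fans, necklaces and triangle chains depend on exponentially small differences between sums of fractions. They do not rule out approximation schemes on these graphs.
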